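\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\Prob}[1]{\mathrm{P}[#1]}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\vbar}{\bar{v}}
\newcommand{\set}[1]{\{#1\}}

\begin{document}
\title{The Age of Gossip by Counting Versions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates versions of its status, and finitely many nodes relay the
newest version they hold, all at the points of independent Poisson processes.
The version age of a set of nodes is the number of versions by which its
freshest member trails the source. Yates gave a recursion for the limiting
average of this age. Earlier proofs go through stochastic hybrid systems or
through a duality with first passage percolation. This work proves the
recursion, and the existence of the limit, from two observations: the age of a
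set counts the versions that have yet to reach it, and a version makes its first
entry into a set only once. The link rates are arbitrary, and the limit is
finite exactly when the set is reachable from the source. Once the Poisson
processes are merged, the proof consists of two sums of probabilities for an
i.i.d.\ sequence. For the symmetric complete graph, one more sum gives both of
the logarithmic bounds on the age.
\end{abstract}

\section{Introduction}\label{sec:intro}
Gossip lets a network follow a changing source without any routing or
coordination. Its timeliness can be measured by the age of information (AoI)
\cite{KYG} or, when the source changes in discrete steps, by the number of
versions that a node has missed. For Poisson gossip, Yates
\cite[Theorem~1]{Yates} showed that the limiting average version age of a set of
nodes is determined by the ages of the sets with one more node. Much of the
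later analysis of gossip networks starts from this recursion \cite{Survey}.

The recursion is elementary to state, but its proofs rest on larger
constructions. The original one treats the vector of all ages as a stochastic
hybrid system (SHS) and passes to differential equations by Dynkin's formula. A
later one \cite{MU} first replaces the age by a percolation time, using a time
reversal theorem from \cite{MM}.

In this work, we follow a single version forward from the source. The average
age of a set is the rate of new versions times the mean delay of a version in
reaching that set. The recursion then says that the probabilities of the ways in
which the version can enter the set add up to one. No generator, differential
equation, time reversal or percolation model is needed, and convergence comes
out of the same calculation. The whole proof is in Section~\ref{sec:counting}.

\section{System Model and Summary of Results}\label{sec:model}
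The model is that of \cite{Yates}. Node $0$ is the source and
$\Ncal=\set{1,\ldots,n}$ is the set of gossiping nodes. At time $t$, node $i$
holds version number $N_i(t)$, with $N_i(0)=0$. The source counter $N_0(t)$ is a
Poisson process of rate $\lambda_{00}>0$. For $i\in\set{0}\cup\Ncal$ and
$j\in\Ncal\setminus\set{i}$, link $(i,j)$ carries updates at the points of a
Poisson process of rate $\lambda_{ij}\ge0$. All of these processes are
independent. An update on link $(i,j)$ has the effect
\begin{equation}\label{eq:rule}
N_j\leftarrow\max(N_i,N_j).
\end{equation}
The version age of a nonempty set $S\subseteq\Ncal$ and its average are
\begin{equation}\label{eq:age}
X_S(t)=N_0(t)-\max_{j\in S}N_j(t),\qquad v_S(t)=\E{X_S(t)}.
\end{equation}
Equivalently, $X_S(t)$ is the smallest of the ages $N_0(t)-N_j(t)$ in $S$.

For each node $i\notin S$, the source included, let
\begin{equation}
\lambda_i(S)=\sum_{j\in S}\lambda_{ij},
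\end{equation}
and let $N(S)=\set{i\in\Ncal\setminus S\colon\lambda_i(S)>0}$. We call $S$
\emph{reachable} if a directed path of links with positive rates leads from the
source to some node of $S$.

\begin{theorem}\label{thm:main}
For every nonempty $S\subseteq\Ncal$, the average age $v_S(t)$ is nondecreasing
in $t$, and the limits $\vbar_S=\lim_{t\to\infty}v_S(t)$ satisfy
\begin{equation}\label{eq:main}
\vbar_S=\frac{\lambda_{00}+\sum_{i\in N(S)}\lambda_i(S)\,\vbar_{S\cup\set{i}}}
{\lambda_0(S)+\sum_{i\in N(S)}\lambda_i(S)}.
\end{equation}
If $S$ is reachable, then $\vbar_S$ is finite. Otherwise both sides of
\eqref{eq:main} are infinite, where $\lambda_{00}/0=\infty$.
\end{theorem}

This is \cite[Theorem~1]{Yates}, with monotonicity added and the infinite case
made explicit. We prove it in Section~\ref{sec:proof}. For reachable $S$, the
proof produces \eqref{eq:main} in the equivalent form
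\begin{equation}\label{eq:balance}
\lambda_{00}=\lambda_0(S)\,\vbar_S
+\sum_{i\in N(S)}\lambda_i(S)\bigl(\vbar_S-\vbar_{S\cup\set{i}}\bigr).
\end{equation}
This is a conservation law. The left side is the rate at which versions are
created, and each term on the right is the rate at which they are first brought
into $S$ by one particular node.

The form \eqref{eq:balance} also shortens the analysis of the complete graph.
Write $H_n=\sum_{k=1}^n 1/k$.

\begin{theorem}\label{thm:complete}
Let $n\ge2$ and $\lambda>0$. Suppose that $\lambda_{0j}=\lambda/n$ and
$\lambda_{ij}=\lambda/(n-1)$ for all distinct $i,j\in\Ncal$. Then every node
$i\in\Ncal$ has
\begin{equation}
\frac{\lambda_{00}}{\lambda}\Bigl[\frac{n-1}{n}H_n+\frac1n\Bigr]
\le\vbar_{\set{i}}\le\frac{\lambda_{00}}{\lambda}H_n.
\end{equation}
\end{theorem}

This implies \cite[Theorem~2]{Yates}, which has the same upper bound and has
$H_{n-1}$ in place of $H_n$ in the lower bound.

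\section{Related Work}\label{sec:related}
The proof in \cite{Yates} uses the SHS framework of Hespanha \cite{Hespanha}. It
applies the extended generator to the test functions $X_S$, obtains a
differential equation for each $v_S(t)$ from Dynkin's formula, and sets the
derivatives to zero. Convergence is not argued there, although it can be
recovered from the triangular form of the equations. Abd-Elmagid and Dhillon
\cite{AD} carried the SHS method over to higher moments.

Maranzatto and Michelen \cite{MM} proved that the timestamp age at time $t$ is
distributed as a first passage time with independent exponential edge weights,
truncated at $t$. They express the age as an optimum over update paths, reverse
time, and couple the reversed process with Dijkstra's algorithm through the
strong Markov property. They also note how version age is obtained from
timestamp age.

The closest work to ours is that of Maranzatto and Ulukus \cite{MU}, who also set
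out to prove the recursion without an SHS. They take the theorem of \cite{MM} as
given and, following an idea of Dhar \cite{Dhar}, condition on the first edge to
ring on the boundary of $S$. That last step is short, and they extend it to
higher moments. A complete proof along this route, however, includes the duality
theorem. The proof here needs no substitute for that theorem, because it never
has to identify the distribution of the delay.

Our ingredients are classical. Merging the Poisson processes is uniformization.
The first step of the proof is Little's law \cite{Little}, with undelivered
versions as the customers. Its conclusion is not new: it can be read off from
\cite{MM}, and Ioannidis, Chaintreau and Massouli\'e \cite{ICM} had earlier
related the age of content to the time taken by a message to spread. The second
step sums over time as in the usual proof of Wald's identity \cite{Wald}. Both
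steps are proved in full below. What we add is the derivation of \eqref{eq:main}
from the first entry of one version into $S$, which to our knowledge has not been
given before.

\section{Applications of Theorem~\ref{thm:main}}\label{sec:applications}
We first compare the recursion with the delay of one version in a small network,
and then treat the complete graph. Section~\ref{sec:counting} does not depend on
this section.

\subsection{A two-node example}
Let $n=2$, and let the links with positive rates be $(0,1)$, $(0,2)$ and
$(1,2)$. Theorem~\ref{thm:main} gives
$\vbar_{\set{1,2}}=\lambda_{00}/(\lambda_{01}+\lambda_{02})$ and then
\begin{equation}\label{eq:toy}
\vbar_{\set{2}}
=\frac{\lambda_{00}+\lambda_{12}\vbar_{\set{1,2}}}{\lambda_{02}+\lambda_{12}}
=\frac{\lambda_{00}}{\lambda_{01}+\lambda_{02}}
\Bigl[1+\frac{\lambda_{01}}{\lambda_{02}+\lambda_{12}}\Bigr].
\end{equation}
A new version waits a mean time $1/(\lambda_{01}+\lambda_{02})$ for the source to
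transmit. With probability $\lambda_{01}/(\lambda_{01}+\lambda_{02})$ that update
goes to node $1$, and node $2$ then waits a further mean time
$1/(\lambda_{02}+\lambda_{12})$. Thus \eqref{eq:toy} is $\lambda_{00}$ times the
mean delay to node $2$.

\subsection{Proof of Theorem~\ref{thm:complete}}
Every nonempty set is reachable. By symmetry,
$u_j=(\lambda/\lambda_{00})\vbar_S$ depends only on $j=|S|$, and
\eqref{eq:balance} divided by $j\lambda_{00}$ reads
\begin{equation}\label{eq:complete}
\frac1j=\frac{u_j}{n}+\frac{n-j}{n-1}(u_j-u_{j+1}),\qquad 1\le j\le n.
\end{equation}
For $j=n$ the last term is absent, so $u_n=1$. Enlarging a set cannot raise its
age, so the mean $\bar u=(u_1+\cdots+u_n)/n$ satisfies $1\le\bar u\le u_1$.

Now sum \eqref{eq:complete} over $j$. Since
\[
\sum_{j=1}^{n-1}(n-j)(u_j-u_{j+1})=\sum_{k=1}^n(u_1-u_k)=n(u_1-\bar u),
\]
the result is
\begin{equation}
(n-1)H_n=nu_1-\bar u.
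\end{equation}
The upper bound follows from $\bar u\le u_1$ and the lower bound from
$\bar u\ge1$. \hfill$\blacksquare$

\section{Version Counting for AoI Analysis}\label{sec:counting}
We use one standard fact about Poisson processes \cite{Kingman}. When finitely
many independent Poisson processes with total rate one are merged, the result is
a Poisson process of rate one. The types of its points, meaning the processes
they came from, are i.i.d.\ with probabilities equal to the rates, and are
independent of the times of the points.

\subsection{Version AoI as a count of undelivered versions}
A change in the unit of time affects neither the limits $\vbar_S$ nor
\eqref{eq:main}, so assume that all the rates, $\lambda_{00}$ included, sum to
one. Call the points of the merged process \emph{events}. Each event is
independently a new version with probability $\lambda_{00}$, or an update on link
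$(i,j)$ with probability $\lambda_{ij}$.

A node is \emph{informed} of a version if it holds that version or a later one,
and a set is informed if one of its nodes is. By \eqref{eq:age}, $X_S(t)$ is the
number of versions generated so far of which $S$ is not informed.

When a version is generated, only the source is informed of it. By
\eqref{eq:rule}, another node becomes informed exactly when it receives an update
from an informed node. Let the \emph{delay} $D_S\in\set{1,2,\ldots,\infty}$ be
the number of further events until $S$ is informed. For every version, $D_S$ is
the same function of the types of the subsequent events, so it has the same
distribution. Note that $D_{S\cup\set{i}}\le D_S$ and that $D_{S\cup\set{0}}=0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\emph{Step 1: Count the versions that $S$ is missing.}
Event $l$ generates a version with probability $\lambda_{00}$. Given that it
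does, $S$ is still uninformed of that version after event $k\ge l$ with
probability $\Prob{D_S>k-l}$. Summing over $l$, the average age after $k$ events
is $\lambda_{00}\sum_{m=0}^{k-1}\Prob{D_S>m}$. The number $K(t)$ of events by
time $t$ is independent of the types, so
\begin{equation}\label{eq:finite-t}
v_S(t)=\lambda_{00}\sum_{m\ge0}\Prob{K(t)>m}\,\Prob{D_S>m}.
\end{equation}
Each $\Prob{K(t)>m}$ increases to one as $t\to\infty$. Hence $v_S(t)$ is
nondecreasing, with limit
\begin{equation}\label{eq:little}
\vbar_S=\lambda_{00}\,\E{D_S}.
\end{equation}

If $S$ is not reachable, then $\vbar_S=\infty$. Also $\lambda_0(S)=0$ and no
$S\cup\set{i}$ with $i\in N(S)$ is reachable, so the right side of
\eqref{eq:main} is infinite too. From now on let $S$ be reachable. Waiting for an
update on each link of a path to $S$ in turn shows that $\E{D_S}$ is at most the
sum of $1/\lambda_{ij}$ along the path, which is finite.

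\emph{Step 2: Count the ways in which one version enters $S$.}
Fix a version and number the events that follow it $1,2,\ldots$. Event $m+1$ is
the one that informs $S$ exactly when it is an update into $S$ from a node
$i\notin S$ such that, after $m$ events, $i$ is informed and $S$ is not. This
condition on $i$ says that $D_{S\cup\set{i}}\le m<D_S$, and it depends only on
the first $m$ events. Therefore
\begin{equation}\label{eq:entry}
\Prob{D_S=m+1}=\sum_{i\notin S}\lambda_i(S)\,\Prob{D_{S\cup\set{i}}\le m<D_S},
\end{equation}
where the sum includes $i=0$. The condition holds for exactly
$D_S-D_{S\cup\set{i}}$ values of $m$, so summing over $m\ge0$ gives
\begin{equation}\label{eq:once}
1=\sum_{i\notin S}\lambda_i(S)\,\E{D_S-D_{S\cup\set{i}}}.
\end{equation}
Multiply by $\lambda_{00}$ and use \eqref{eq:little} and $D_{S\cup\set{0}}=0$.
This is \eqref{eq:balance}, and solving for $\vbar_S$ gives \eqref{eq:main}.
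\hfill$\blacksquare$

\medskip
\emph{Remark 1:} The gaps between events have mean one and are independent of the
types, so $\E{D_S}$ is also the mean time for a version to reach $S$. In
\eqref{eq:once}, term $i$ is the probability that the version is brought in by
node $i$. This justifies the reading of \eqref{eq:balance} in
Section~\ref{sec:model}.

\emph{Remark 2:} The limits are unchanged if the nodes start with nonnegative
ages of finite mean, that is, with $N_j(0)\le0$. This raises $X_S(t)$ by at most
the largest initial age, and not at all once $S$ is informed of version $1$. For
reachable $S$, the extra expected age tends to zero by dominated convergence. For
other $S$, the limit remains infinite.

\section{Conclusion}\label{sec:conclusion}
This work has derived the version age recursion for finite Poisson gossip
networks by counting. Counting undelivered versions shows that the average age
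increases to the version rate times a mean delay. Counting the ways in which one
version enters a set gives the linear equations for these delays. On the
symmetric complete graph, the sum of those equations yields the $\log n$ growth
of the age.

We have treated only the mean age; for higher moments, see \cite{AD,MU}. Step~2
relies on the next event being independent of which nodes are informed. This
generally fails when links update as renewal processes, and it would be of
interest to know when an inequality survives in place of \eqref{eq:balance}.

\end{document}
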